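# An Exponential Trade-off Between State-Tracking and Associative Recall in Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Recurrent Neural Networks (LRNNs) can recall $N$ values, indexed by keys from a set of size $U$, with a state of size $O(N\log U)$. With negative eigenvalues they can also track any finite group. Grazzi et al. (2025), who proved the second fact, hypothesized that the two abilities are in conflict. We prove a sharp form of this hypothesis. Let each key carry an element of a finite group $G$, with at most $N$ keys away from the identity at any time. If $G$ is solvable, a constant number of diagonal layers of size $O(N\log U)$ track all keys. If $G$ is not solvable and $N\ge 404L\log_2(2U)$, every $L$-layer LRNN with bounded states and transition matrices of norm at most one needs total state dimension at least $2U$. This bound is attained for $A_5$. It holds in exact real arithmetic, with dense matrices and any value dimension, whereas a non-linear RNN needs only $O(N\log U)$ bits. For constant $N$, we show that depth $\Theta(N)$ is necessary and sufficient for polylogarithmic state size.

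## 1 Introduction

LRNNs such as Mamba and DeltaNet compress their input into a state of fixed size. Two abilities are commonly used to assess them. *Associative recall* is the retrieval of a value stored under a key. Its cost should depend on the number of stored items, and only weakly on the number of possible keys. *State-tracking* is the composition of a sequence of updates, such as permutations.

Grazzi et al. (2025) showed that products of generalized Householder matrices with eigenvalues in $[-1,1]$ track every finite group. This includes non-solvable groups such as $S_5$, which are beyond diagonal LRNNs. They closed by hypothesizing a fundamental trade-off between state-tracking and associative recall.

If the two tasks merely run side by side, separate heads solve them and the costs add. Entity tracking and code evaluation require more: the model must track a state *under each key*, while few keys matter at any moment. We show that this combination can have a cost exponential in the bit length of a key.

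Our *contributions* are the following.

1. For every non-solvable group, an LRNN of constant depth needs dimension $2U$ even when only $O(\log U)$ of the $U$ keys are in use at once (Theorem 1). The constant $2$ is optimal (Proposition 1).
2. The swap construction of Grazzi et al. cannot be compressed by more than a constant factor, even with extra layers and only logarithmically many displaced elements (Corollary 1).
3. Every solvable group admits dimension $O(N\log U)$ with diagonal matrices (Theorem 3). At small depth and state size, the solvability barrier therefore returns for non-diagonal LRNNs.
4. With a constant number $N$ of keys in use, fewer than $N/3$ layers require dimension $U^{\Omega(1)}$, while $2N$ layers need only $O(\log^2U)$ (Theorems 2 and 4).

## 2 Related Work

**State-Tracking.** Merrill et al. (2024) and Sarrof et al. (2024) established limitations of diagonal LRNNs. Shakerinava et al. (2026) showed that $k$ complex diagonal layers track, in finite precision, exactly the groups of derived length at most $k$. On the positive side, four DeltaNet layers solve every finite group word problem (Siems et al., 2025, building on Peng et al., 2025).

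For non-diagonal matrices, Siems et al. (2026) ruled out tracking $S_5$ with one layer and three Householder factors, assuming norm at most one and finitely many states. Shikder et al. (2026) characterized when a single linear memory tracks a group. Our lower bound covers many layers, all matrices of norm at most one, and infinite state sets.

**Recall and Memory Bounds.** Standard lower bounds for recall and copying count the bits that a recurrent model must store (Arora et al., 2024; Jelassi et al., 2024). The task closest to ours is the *state-based recall* of Merrill et al. (2026), where the recalled data already exceeds the recurrent state. Zubić et al. (2026) obtained multi-layer bounds from communication complexity. Our task has neither bottleneck, since the effect of any input segment can be described in $O(N\log U)$ bits. To our knowledge, no earlier result shows that recall and state-tracking can each be cheap for an LRNN while their combination is expensive.

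**Techniques.** Driving a model with updates that cancel is familiar from the reduction of turnstile algorithms to linear sketches (Li et al., 2014). Lemma 1 uses an interchange argument in the style of Eckmann & Hilton (1962), and an analogue of low-support rank concentration (Agrawal et al., 2013). The auxiliary Lemma 5 is a pointwise variant of a result of Babai (2021, Theorem 1.3) on setwise stabilizers.

## 3 Background

### 3.1 Linear Recurrent Neural Networks (LRNNs)

As in Grazzi et al. (2025), a layer maps inputs $x_t$ to outputs $\hat y_t$ through

$$\mathbf H_t=\mathbf A(x_t)\mathbf H_{t-1}+\mathbf B(x_t),\qquad \hat y_t=\mathrm{dec}(\mathbf H_t,x_t),\qquad \mathbf H_t\in\mathbb R^{n\times d}.$$

Its outputs are the inputs of the next layer. We call $n$ the *dimension* of the layer, and write $n_\ell$ for that of layer $\ell$. Several heads form one block-diagonal layer, and a complex coordinate counts as two real ones. Our lower bounds place no restriction on the value dimension $d$.

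We call an LRNN *stable* if, in every layer:

- the spectral norm satisfies $\|\mathbf A(x)\|\le1$ for all $x$;
- $\mathbf A$, $\mathbf B$ and $\mathrm{dec}$ are continuous;
- the states reached on valid inputs form a bounded set.

The first condition describes exactly the products of generalized Householder matrices with eigenvalues in $[-1,1]$ (Grazzi et al., 2025, Proposition 1). Mamba, GLA, (Gated) DeltaNet, DeltaProduct and Kimi Delta Attention all satisfy it.

The other two conditions relax the *finite precision* of the constructions of Grazzi et al., in which all quantities lie in a finite set. Indeed, functions on a finite set can be interpolated continuously without violating the norm bound.

### 3.2 Keyed State-Tracking

**The Task.** Fix a finite group $G$ and keys $1,\dots,U$. A *token* is a pair $a=(i,g)$. We identify it with the element of $G^U$ that has $g$ in coordinate $i$ and the identity elsewhere. The *effect* of a word $w=a_1\dots a_t$ is $c(w)=a_t\cdots a_1\in G^U$.

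Key $i$ is *live* in $c\in G^U$ if $c_i\ne1$, and $|c|$ is the number of live keys. The *height* of $w$ is the maximum of $|c(u)|$ over its prefixes $u$. A word is *closed* if $c(w)=1$.

In the task $\mathrm{Track}(G,U,N)$, the *valid* inputs are the words of height at most $N$. After reading a valid word $w$ whose last token has key $i$, the model must output $c(w)_i$. Precisely, each coordinate of its output must be within $1/3$ of the one-hot encoding of $c(w)_i$. The token $(i,1)$ thus serves as a query.

**Special Cases.** For cyclic $G$, the task contains ordinary associative recall of $N$ pairs. For $U=N$, it is ordinary state-tracking of $N$ known entities, which one layer of dimension $O(N)$ solves. A non-linear RNN solves the general task by storing the list of live keys and their values, in $O(N\log U)$ bits. Constants in $O(\cdot)$ may depend on $G$.

## 4 Theoretical Analysis

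### 4.1 Limitations for Non-Solvable Groups

Our main result is that a shallow LRNN must pay for every key that it could meet.

**Theorem 1 (No Compression).** *Let $G$ be non-solvable and $N\ge404L\log_2(2U)$. Every stable $L$-layer LRNN that solves $\mathrm{Track}(G,U,N)$ satisfies*

$$n_1+\dots+n_L\ge 2U.$$

Three live keys per layer, plus one, already force polynomial dimension.

**Theorem 2 (Few Live Keys).** *Let $G$ be non-solvable and $N\ge3L+1$. Every stable $L$-layer LRNN that solves $\mathrm{Track}(G,U,N)$ satisfies $\max_\ell n_\ell\ge(U/(4L))^{1/800}$.*

The proofs in Appendix A remove one layer at a time. For most keys, we show that each token can be replaced by a word of small height that has the same effect but returns the first layer to its starting state. The second layer sees these words as fixed affine maps, so the argument repeats. A key that survives all layers can be changed without the network noticing.

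The difficulty is that the model is constrained only on words of small height, so its matrices need not represent $G^U$. Lemma 1 overcomes this for perfect groups. In dimension $D$, it shows that a vector fixed by the closed words of height about $\log_2D$ is fixed by all closed words.

**Proposition 1 (Tightness).** *For every $N$, one stable finite precision layer of dimension $4\lceil U/2\rceil$ solves $\mathrm{Track}(A_5,U,N)$. Two such layers of total dimension $2U+O(N\log U)$ solve $\mathrm{Track}(S_5,U,N)$.*

Grazzi et al. (2025, Theorem 3) track products of swaps of $m$ elements with one DeltaNet layer of dimension $m$. This is optimal up to a constant factor, even under a strong promise.

**Corollary 1 (Swaps).** *Suppose a stable $L$-layer LRNN outputs the running product of a sequence of swaps and identities in $S_m$, whenever no prefix product displaces more than $2020L\log_2m$ elements. Then its total dimension is at least $2\lfloor m/5\rfloor$.*

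**Discussion.** For $A_5$, even $U$ and constant depth, the minimal total dimension is exactly $2U$ as soon as $N$ exceeds a constant multiple of $\log U$. It is the same as when all keys may be live. Additional Householder factors, matrix-valued states and unbounded precision do not reduce it.

### 4.2 Solvable Groups

The hypothesis on $G$ cannot be weakened.

**Theorem 3 (Solvable Groups).** *If $G$ has derived length $\delta$, a stable finite precision LRNN with $\delta$ complex diagonal layers solves $\mathrm{Track}(G,U,N)$. Each layer has $d=1$ and dimension at most $4N\log_2(U|G|)+2$.*

The proof in Appendix C.1 follows the derived series, as do Shakerinava et al. (2026), and stores each abelian factor in a standard linear sketch.

### 4.3 The Role of Depth

Some relation between $N$ and $L$ is also necessary.

**Theorem 4 (Deep Networks).** *Fix $N$ and any finite group $G$. A stable finite precision LRNN with at most $2N$ layers, each with $d=1$ and dimension $O_{N,G}(\log^2U)$, solves $\mathrm{Track}(G,U,N)$.*

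The proof in Appendix C.3 uses two layers to convert a stream of height $N$ into one of height $N-1$.

**Discussion.** For a non-solvable group and fixed $N$, Theorems 2 and 4 place the least depth that allows polylogarithmic dimension between $N/3$ and $2N$. Intuitively, a model can reuse the memory of a key only after finding that its state is the identity. The tracked state must therefore control the addressing. A non-linear RNN has this feedback within one layer, while an LRNN can only pass the information to a later layer.

## 5 Conclusion

Stable LRNNs can perform associative recall with a small state, and they can track non-solvable groups. At small depth they cannot do both for the same data. This confirms the hypothesis of Grazzi et al. (2025) in one precise form, identifies the groups for which it holds, and gives the exact cost for $A_5$.

**Limitations and Future Work.** The constants $404$ and $800$ are not optimized, so the separation is asymptotic. The lower bounds concern worst-case inputs of unbounded length, and they depend on the classification of finite simple groups through Schreier's conjecture. They do not cover unbounded states, rounding after each step, or matrices of norm above one, as in RWKV-7. Our constructions do not bound the size of the decoder. Finally, the constant in Theorem 4 grows quickly with $N$. We do not know whether depth and dimension can both be polynomial in $N$ and $\log U$.

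## References

- M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*, 2013.
- S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. *ICML*, 2024.
- L. Babai. Asymmetric coloring of locally finite graphs and profinite permutation groups: Tucker's Conjecture confirmed. arXiv:2110.08492, 2021.
- A. Borel, J.-P. Serre. Théorèmes de finitude en cohomologie galoisienne. *Comment. Math. Helv.* 39, 1964.
- B. Eckmann, P. Hilton. Group-like structures in general categories I. *Math. Ann.* 145, 1962.
- P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
- R. Grazzi, J. Siems, A. Zela, J. Franke, F. Hutter, M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025. arXiv:2411.12537.
- I. M. Isaacs. The number of generators of a linear $p$-group. *Canad. J. Math.* 24, 1972.
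- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
- W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10, 1964.
- Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- M. Liebeck, C. Praeger, J. Saxl. On the O'Nan–Scott theorem for finite primitive permutation groups. *J. Austral. Math. Soc. A* 44, 1988.
- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.
- W. Merrill et al. Olmo Hybrid: From theory to practice and back. arXiv:2604.03444, 2026.
- B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.
- Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. *NeurIPS*, 2024.
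- M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
- A. Shikder, R. Dey, J. Minac, L. Muller. Symmetry in time: a representation theory of linear recurrent memory. arXiv:2611.17162, 2026.
- J. Siems et al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. *NeurIPS*, 2025.
- J. Siems et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

# Supplementary Material

- Appendix A proves Theorems 1 and 2 and Corollary 1.
- Appendix B proves the two group-theoretic lemmas stated in Appendix A.
- Appendix C contains the constructions.

## A Lower Bounds – Proofs

By restricting the tokens, we may replace $G$ with a minimal non-solvable subgroup. Then $G$ is perfect, meaning that it is generated by its commutators. All its proper normal subgroups lie in its solvable radical. The quotient by the radical is a non-abelian simple group, which we denote by $S$.

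### A.1 Vectors Fixed by Closed Words

Let $J$ be a set of keys. Let each token $a$ over $J$ act on $\mathbb C^D$ by a linear map $T_a$ with $\|T_a\|\le1$, and set $T_w=T_{a_t}\cdots T_{a_1}$. A vector is *$k$-fixed* if $T_w$ fixes it for every closed word $w$ of height at most $k$.

**Lemma 1.**

1. *For all but at most $2D^2$ keys, every token with that key fixes every $2$-fixed vector.*
2. *If $k\ge\lfloor\log_2D\rfloor+2$, every $k$-fixed vector lies in an invariant subspace on which $T_w$ depends only on $c(w)$, for words of any height.*

*Proof.* Let $v$ be $k$-fixed. Write $\bar w$ for $w$ reversed, with each token inverted. Suppose $w,w'$ have height at most $k$ and the same effect. Then $w\bar w'$ and $w'\bar w'$ are closed and have height at most $k$. So $T=T_{\bar w'}$ sends both $T_wv$ and $T_{w'}v$ to $v$. Both vectors have norm at most $\|v\|$, so they lie in $\ker(\mathrm{Id}-T^*T)$, where $T$ is injective. Hence they are equal.

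We can therefore define $v_c$ for $|c|\le k$, with $v_1=v$ and $T_av_c=v_{ac}$ whenever $|c|,|ac|\le k$. For a set $I$ of at most $k$ keys, $V_I=\operatorname{span}\{v_c:c\in G^I\}$ is a representation of $G^I$.

**First item.** Choose a set $I$ of at most $D$ keys such that the vectors $v_s$, for tokens $s$ over $I$, span $v_a$ for every token $a$. Choose $I'\subseteq J\setminus I$ in the same way for the tokens over $J\setminus I$.

Let $a,b$ be tokens with the same key $i\notin I\cup I'$. Write $v_a=\sum\alpha_sv_s$ with $s$ over $I$, and $v_b=\sum\beta_{s'}v_{s'}$ with $s'$ over $I'$. Tokens with different keys commute in $G^J$, so

$$v_{ba}=\sum_s\alpha_sT_bv_s=\sum_s\alpha_sT_sv_b=\sum_{s,s'}\alpha_s\beta_{s'}v_{ss'}=\sum_{s'}\beta_{s'}T_{s'}v_a=\sum_{s'}\beta_{s'}T_av_{s'}=v_{ab}.$$

Thus all commutators fix $v$ in the representation $V_{\{i\}}$, and hence so does $G$. This leaves at most $2D$ exceptional keys for one vector. Now apply this to a basis of the $2$-fixed vectors, viewed as one vector in a direct sum of at most $D$ copies of $\mathbb C^D$.

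**Second item.** Put $r=\lfloor\log_2D\rfloor+1\le k-1$, and let $|I|=r$. Each irreducible summand of $V_I$ is a tensor product of $r$ irreducible representations of $G$. Since $2^r>D$, one factor has dimension one, and it is trivial because $G$ is perfect. Hence, for any tokens $a_i$ with key $i$,

$$\prod_{i\in I}(T_{a_i}-\mathrm{Id})\,v=0.$$

Expanding shows that each $v_c$ with $|c|=r$ lies in $W=\operatorname{span}\{v_c:|c|<r\}$. So $W$ is invariant. For $|c|<r$ we have $T_bT_av_c=v_{bac}$. On $W$, therefore, tokens with different keys commute, and tokens with one key form a representation of $G$. ∎

### A.2 Two Facts About Compact Groups

The following hold for every finite non-abelian simple group $S$, and are proved in Appendix B. Matrices act on $\operatorname{End}(\mathbb C^m)$ by conjugation.

**Lemma 2.** *Let $P$ be a closed group of unitary $m\times m$ matrices, and $\pi:P\to S$ a continuous surjective homomorphism. Some vector of $\operatorname{End}(\mathbb C^m)^{\otimes200}$ is fixed by $\ker\pi$ but not by $P$.*

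**Lemma 3.** *If a closed subgroup of $O(m)$ has a continuous homomorphism onto $S^t$, then $t\le m/2$.*

### A.3 One Layer

Let each token $a$ over $J$ act on $\mathbb R^{n\times d}$ by $f_a(\mathbf H)=\mathbf A_a\mathbf H+\mathbf B_a$, with $\|\mathbf A_a\|\le1$. Write $f_w$ for the map of a word and $\mathbf A_w$ for its matrix. We consider two regimes:

- **(I)** $k\ge\lfloor400\log_2n\rfloor+2$ and $\lambda=n/2$;
- **(II)** $k=2$ and $\lambda=4n^{800}$.

**Lemma 4.** *Suppose the points $f_w(\mathbf H_0)$, for $w$ of height at most $k+1$, form a bounded set. In either regime there is a point $\mathbf H^*$ in the closure of $\{f_w(\mathbf H_0):w\text{ closed, of height}\le k\}$ with the following property. For all but at most $\lambda$ keys $i$, every $g\in G$ and every $\varepsilon>0$, some word $w$ of effect $(i,g)$ and height at most $k+1$ satisfies $\|f_w(\mathbf H^*)-\mathbf H^*\|<\varepsilon$.*

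*Proof.* **Step 1: the part of the state that persists.** Let $\mathcal S$ be the closure of the set of maps $f_w$ with $w$ closed and of height at most $k$. Their matrices and their values at $\mathbf H_0$ are bounded, so $\mathcal S$ is a compact monoid.

Choose an idempotent $e\in\mathcal S$ whose matrix $\Pi$ has minimal rank, and set $\mathbf H^*=e(\mathbf H_0)$. Being idempotent of norm at most one, $\Pi$ is the orthogonal projection onto a subspace $F$.

Let $f\in\mathcal S$ have matrix $\mathbf A$. The closure of the positive powers of $efe$ is a compact semigroup, so it contains an idempotent. The matrix of this idempotent is an orthogonal projection with range in $F$, and it equals $\Pi$ by minimality. Hence $\Pi\mathbf A\Pi$ preserves norms on $F$. Since $\|\mathbf A\|\le1$, the matrix $\mathbf A$ maps $F$ isometrically onto $F$. Equivalently, $\mathbf A\Pi\mathbf A^\top=\Pi$.

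**Step 2: tokens preserve $F$.** Let $J_1$ be the set of keys all of whose tokens map $F$ isometrically onto $F$. By Step 1, $\Pi$ is $k$-fixed for the maps $X\mapsto\mathbf A_aX\mathbf A_a^\top$, which do not increase the Frobenius norm. We apply Lemma 1 with $D=n^2$.

In regime (II) it gives $|J\setminus J_1|\le2n^4$. In regime (I) it shows that every closed word maps $F$ isometrically onto $F$. Apply this to $a\,u\,a^{-1}$, where $u$ runs through closed words with $f_u\to e$. Then $\mathbf A_u\mathbf A_a$ preserves norms on $F$, and in the limit so does $\Pi\mathbf A_a$. Hence $J_1=J$ in regime (I).

For a word $w$ over $J_1$, let $\mathbf R_w\in O(F)$ be the restriction of $\mathbf A_w$.

**Step 3: hidden keys.** For $i\in J_1$, let $\mathcal W_i$ be the set of words over $J_1$ whose effect has the form $(i,g)$, and in whose prefixes at most $k$ keys other than $i$ are live. This set is closed under concatenation. Put

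$$P_i=\overline{\{(\mathbf R_w,c(w)_i):w\in\mathcal W_i\}}\subseteq O(F)\times G.$$

A closed submonoid of a compact group is a group. As $P_i$ projects onto $G$, the set $G_i=\{g:(\mathrm{Id},g)\in P_i\}$ is a normal subgroup of $G$. Call $i$ *hidden* if $G_i=G$, and *exposed* otherwise.

Let $i$ be hidden and $g\in G$. Take words in $\mathcal W_i$ of effect $(i,g)$ with $\mathbf R_w\to\mathrm{Id}$. By boundedness, their maps converge to some $f$ along a subsequence. The map $f'=efe$ has matrix $\Pi$, so $f'(\mathbf H)=e(\mathbf H)+\mathbf C$ for a constant $\mathbf C$. From $ef'=f'$ we get $\Pi\mathbf C=\mathbf C$, and therefore

$$(f')^q(\mathbf H_0)=\mathbf H^*+q\,\mathbf C\qquad(q\ge1).$$

Each $(f')^q$ is a limit of maps of words in which at most $k$ keys other than $i$ are ever live. Boundedness forces $\mathbf C=0$, so $f'(\mathbf H^*)=\mathbf H^*$. Since $f'$ is a limit of maps of words of effect $(i,g)$ and height at most $k+1$, hidden keys have the required property.

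**Step 4: few keys are exposed.** Let $i$ be exposed, and let $P$ be the projection of $P_i$ to $O(F)$. Since $G_i$ lies in the radical of $G$, the group $P_i$ induces a surjective homomorphism $\pi:P\to S$. Its fibers are closed, so it is continuous.

Lemma 2 gives a vector $v_i\in\operatorname{End}(F\otimes\mathbb C)^{\otimes200}$ fixed by $\ker\pi$ but not by $P$. This space has dimension at most $n^{400}$, and the tokens over $J_1$ act on it unitarily. Closed words over $J_1$ of height at most $k$ lie in $\ker\pi$, so $v_i$ is $k$-fixed. The group $P$ is generated by $\ker\pi$ and the tokens with key $i$, so one of these tokens moves $v_i$.

In regime (II), Lemma 1 allows at most $2n^{800}$ exposed keys. Together with Step 2, at most $4n^{800}$ keys are lost.

In regime (I), Lemma 1 places all the $v_i$ in an invariant subspace on which words act through a representation $\rho$ of $G^J$. For exposed $i$, the $i$-th factor of $G^J$ is not contained in $\ker\rho$. The projection of $\ker\rho$ to that factor is then a proper normal subgroup. Otherwise, taking commutators with the factor would put all of $[G,G]=G$ in $\ker\rho$.

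So if $t$ keys are exposed, $\rho(G^J)$ maps onto $S^t$. The closure of $\{\mathbf R_w\}$ in $O(F)$ maps continuously onto the finite group $\rho(G^J)$. Lemma 3 gives $t\le n/2$. ∎

### A.4 Proof of Theorems 1 and 2

Suppose the claimed bound fails. For Theorem 1, take $k=\lfloor400\log_2(2U)\rfloor+2$. Since every $n_\ell<2U$, regime (I) applies to each layer. For Theorem 2, use regime (II). Let $\lambda_\ell$ be the value of $\lambda$ for layer $\ell$, and put $h_\ell=1+\ell(k+1)$. In both cases

$$h_L\le N,\qquad \lambda_1+\dots+\lambda_L<U.$$

Write $s\cdot w$ for the joint state of the layers after reading $w$ from the joint state $s$. We use the same notation for the first few layers. Let $X_c$ be the closure of the set of joint states reached by valid words of effect $c$. It is compact. By continuity, $s\cdot w\in X_{c(w)}$ whenever $s\in X_1$ and $w$ is valid.

**Claim.** *For $0\le\ell\le L$ there are $s\in X_1$ and a set $J_\ell$ of at least $U-\lambda_1-\dots-\lambda_\ell$ keys with the following property. Let $b$ consist of the first $\ell$ components of $s$. For each token $a$ over $J_\ell$, there are words $w_r$ of effect $a$ and height at most $h_\ell$ with $b\cdot w_r\to b$.*

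For $\ell=0$, take the initial state and $w_r=a$. Assume the claim for some $\ell<L$, and let $\mathbf H_0$ be component $\ell+1$ of $s$. When the first $\ell$ layers start at $b'$, a word $w$ acts on layer $\ell+1$ by an affine map $f_{w,b'}$. Its matrix has norm at most one, and the map depends continuously on $b'$.

Call an affine map $f$ *$(c,h)$-realizable* if there are words $w_r$ of effect $c$ and height at most $h$ with $b\cdot w_r\to b$ and $f_{w_r,b}\to f$. We use two observations.

- **(a)** If $f$ is $(c,h)$-realizable and $h\le N$, then $(b,f(\mathbf H_0))$ extends to a point of $X_c$. This follows from compactness.
- **(b)** If $f$ is $(c,h)$-realizable and $f'$ is $(c',h')$-realizable, then $f'f$ is $(c'c,\max\{h,|c|+h'\})$-realizable. To see this, first fix a word $w'$ that approximates $f'$. By continuity, it acts almost identically from all points near $b$. Then choose a word $w$ that approximates $f$ with $b\cdot w$ near enough to $b$, and use $ww'$.

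By the claim and boundedness, passing to subsequences gives an $(a,h_\ell)$-realizable map $f_a$ for each token $a$ over $J_\ell$. By (b), the composition $f_u$ along any word $u$ of height at most $k+1$ is $(c(u),h_{\ell+1})$-realizable. By (a), the points $f_u(\mathbf H_0)$ are bounded.

Lemma 4 now gives a point $\mathbf H^*$ and a set $J_{\ell+1}\subseteq J_\ell$ that omits at most $\lambda_{\ell+1}$ keys. By (a) and compactness, $(b,\mathbf H^*)$ extends to a point of $X_1$. For a token $a$ over $J_{\ell+1}$, choose $u$ of effect $a$ and height at most $k+1$ with $f_u(\mathbf H^*)$ close to $\mathbf H^*$. A word that realizes $f_u$ closely enough moves $(b,\mathbf H^*)$ arbitrarily little. This proves the claim.

For $\ell=L$, pick $i\in J_L$ and $g\ne1$. The claim gives points $s\cdot w_r\in X_{(i,g)}$ that converge to $s$, so $s\in X_1\cap X_{(i,g)}$. By continuity, the output on the query $(i,1)$ from $s$ is within $1/3$ of the one-hot encodings of both $1$ and $g$. This is impossible. ∎

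### A.5 Proof of Corollary 1

Form $U=\lfloor m/5\rfloor$ disjoint blocks of five elements, and let $G=S_5$. Encode $(i,g)$ by a shortest sequence of swaps in block $i$, followed by an identity. A word of height at most $\lceil404L\log_2(2U)\rceil$ then never displaces more than $2020L\log_2m$ elements.

Appendix A.4 uses only that the output is continuous, and that a token acts on each layer by an affine map, with matrix of norm at most one, depending continuously on the earlier layers. Fixed blocks of tokens also have these properties, so the bound $2U$ follows. ∎

## B Compact Groups – Proofs

Call a compact Lie group $Q$, possibly finite, with a continuous surjection $\pi:Q\to S$ *tight* if all its proper closed normal subgroups lie in $\ker\pi$. Call a subgroup *small* if it does not map onto $S$. Tight groups have three properties.

- **(T1)** The map $\pi$ factors through every non-trivial quotient of $Q$, and that quotient is tight. In particular, $Q$ has no non-trivial solvable quotient.
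- **(T2)** If $Q$ has a non-abelian simple closed normal subgroup $T$, then $\pi$ is an isomorphism. Indeed, $\operatorname{Out}(T)$ is solvable. For finite $T$ this is Schreier's conjecture, now a theorem, and for connected $T$ the group $\operatorname{Out}(T)$ embeds in $S_3$. So $Q=T\times C_Q(T)$ by (T1). The two factors cannot both be proper, hence $Q=T$.
- **(T3)** If $Q$ is an absolutely irreducible matrix group with scalar subgroup $Z$, then $Q/Z$ has trivial center. Indeed, if $[g,r]$ is scalar for all $g$, then $g\mapsto[g,r]$ is a homomorphism. It is trivial by (T1), so $r$ is scalar by Schur's lemma.

### B.1 Permutation Groups

**Lemma 5.** *If a finite tight group $Q$ acts non-trivially on a finite set $\Omega$, then some set of at most $25$ points has a small pointwise stabilizer.*

*Proof.* We use induction on $|\Omega|$. Passing to an orbit, to a block system and to a quotient of $Q$, we may assume that the action is primitive and faithful. If $\pi$ is an isomorphism, one point suffices, so assume that it is not.

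**Coordinates.** Suppose $Q$, or a tight subgroup of it, acts non-trivially on a set $I$ with $|I|<|\Omega|$. Suppose also that for each $J\subseteq I$ there are two points of $\Omega$ whose stabilizer preserves $\{J,I\setminus J\}$. We claim that ten points then suffice for this group.

By induction, at most $25$ elements of $I$ have a small stabilizer. Give them distinct non-zero five-bit labels, and give all other elements the label zero. Let $J_u$ be the set of elements whose $u$-th bit is one. The stabilizer of the ten points associated with $J_1,\dots,J_5$ has a normal subgroup of $2$-power index that preserves each $J_u$. This subgroup fixes the elements with non-zero labels, so it is small. Since $S$ is non-abelian simple, the whole stabilizer is small.

By the O'Nan–Scott theorem (Liebeck et al., 1988), one of the following holds.

- $Q$ is almost simple. This is excluded by (T2).
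- $Q$ preserves a product structure $\Omega=\Delta^I$, with $|I|\ge2$, and is transitive on $I$. Two points determine the set of coordinates in which they differ, so ten points suffice.
- $Q$ has diagonal type, so $\Omega=T^I/\operatorname{diag}(T)$ for a non-abelian simple $T$. The action on $I$ is non-trivial by (T2). The cosets of $x$ and $y$ determine the partition of $I$ by the values $x_i^{-1}y_i$, so ten points suffice.
- $Q$ is affine, so $\Omega=V$ is a vector space and $Q=V\rtimes Q_0$ with $Q_0$ irreducible.

**The affine case.** The group $Q_0$ is tight. We spend one point on the origin, and must find at most $24$ vectors with a small stabilizer in $Q_0$.

Let $\mathbb F=\operatorname{End}_{Q_0}(V)$, a field of order $q$, and let $Z=Q_0\cap\mathbb F$. Let $R/Z$ be a minimal normal subgroup of $Q_0/Z$. If $V$ has several isotypic components as an $\mathbb FR$-module, $Q_0$ permutes them transitively. They serve as coordinates, because a vector determines the set of its non-zero components.

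Otherwise, the $\mathbb F$-span $\mathcal R$ of $R$ is a simple algebra. The group $Q_0$ acts on its center by field automorphisms, hence trivially by (T1). So the center is $\mathbb F$, and $\mathcal R\cong\operatorname{End}_{\mathbb F}(X)$ for an irreducible $R$-submodule $X$ of dimension $e\ge2$. There are three cases.

*$R/Z$ is non-abelian simple.* By (T2), the kernel of $\pi$ on $Q_0$ is $Z$. The stabilizer of a non-zero vector is small, since otherwise $Q_0$ would preserve its line.

*$R/Z$ is a product of several non-abelian simple groups.* These factors are permuted transitively. Let $R_i$, $i\in I$, be their preimages. They commute with each other, because taking the commutator with an element of $R_i$ defines a homomorphism $R_j/Z\to Z$ for $j\ne i$.

Their spans $\mathcal R_i$ are semisimple by Clifford's theorem, and have center $\mathbb F$. So $\mathcal R_i\cong\operatorname{End}(X_i)$ with $\dim X_i\ge2$, and $V\cong\bigotimes_iX_i\otimes Y$. Given $J$, take a non-zero pure tensor $u$. Obtain $u'$ by replacing each factor indexed by $J$ with a vector independent of it. Then $J$ is the least set such that the algebra generated by $\{\mathcal R_i:i\in J\}$ can map $u$ to $u'$. So $I$ serves as a set of coordinates.

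*$R/Z$ is abelian.* A non-scalar $r\in R$ is not central in $\mathcal R$, so it is conjugate in $R$ to $\zeta r$ for some scalar $\zeta\ne1$. This has two consequences. First, the fixed space of $r$ in $X$ has dimension at most $e/2$. Second, representatives of distinct cosets of $Z$ are eigenvectors for conjugation by $R$ with distinct characters. They are thus linearly independent, and $|R/Z|\le e^2$.

Suppose $g\in Q_0$ preserves $X$ and acts non-trivially on $R/Z$. Then $g\cdot rg^{-1}r^{-1}$ is a non-scalar element of $R$ for some $r\in R$. Hence the fixed space of $g$ has codimension at least $e/4$ in $X$.

Put $x=\log_2e$. The restriction $g|_X$ is determined up to a scalar by how $g$ conjugates at most $2x$ generators of $R$ modulo $Z$. Since $|R|\le qe^2\le q^{1+2x}$, the number of such restrictions is at most $q^{1+2x+4x^2}<q^{6e}$. Each fixes $24$ independent random non-zero vectors of $X$ with probability at most $q^{-6e}$. So some $24$ vectors are not all fixed by any such $g$.

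The stabilizer of these vectors preserves $X$, which is the $\mathcal R$-span of any one of them. It therefore centralizes $R/Z$. By (T3), the centralizer of $R/Z$ is a proper normal subgroup, so it is small. ∎

### B.2 Proof of Lemma 2

Write $E=\operatorname{End}(\mathbb C^m)$ and $M=\ker\pi$. The representation $E$ is self-dual and has a non-zero fixed vector. Hence $\operatorname{End}(E^{\otimes r})\cong E^{\otimes2r}$, and $E^{\otimes r}$ embeds in $E^{\otimes(r+1)}$.

**A tight subgroup.** Closed subgroups of $P$ satisfy the descending chain condition. Let $Q$ be minimal among the closed normal subgroups of $P$ that map onto $S$. If two closed normal subgroups of $Q$ map onto $S$, so does their intersection, which contains their commutator. There is thus a least such subgroup. It is normal in $P$, so it equals $Q$. Hence $Q$ is tight.

**A vector for $Q$.** We first find a vector of $E^{\otimes100}$ that is fixed by $Q\cap M$ but not by $Q$. Let $V\subseteq\mathbb C^m$ be a non-trivial irreducible $Q$-submodule, and put $Y=\operatorname{End}(V)\subseteq E$. The image $\bar Q$ of $Q$ acting on $Y$ is tight and has trivial center, by (T1) and (T3). If $\bar Q\cong S$, any vector of $Y$ moved by $Q$ will do.

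Otherwise, let $R$ be a minimal non-trivial closed normal subgroup of $\bar Q$. It is finite or connected. It is not a torus, because the $2$-torsion of a torus is characteristic. So by (T2), either $R$ is finite abelian, or it is a product of at least two non-abelian simple groups $T_i$ permuted transitively by $\bar Q$.

In the first case, let $\Omega$ be the set of weight spaces of $R$ in $Y$. They are permuted non-trivially, since $R$ is not central.

In the second case, let $\Omega$ consist of the non-zero subspaces $\operatorname{span}\{xy-yx:x,y\in T_i\}$ of $\operatorname{End}(Y)$. They are pairwise orthogonal, because $\operatorname{tr}((xy-yx)z^*)=0$ whenever $z^*$ commutes with $x$ and $y$.

In both cases, $Q$ permutes a finite set $\Omega$ of pairwise orthogonal non-zero subspaces non-trivially. The projections onto them span a copy of the permutation representation $\mathbb C[\Omega]$ in $E^{\otimes4}$. So $\mathbb C[\Omega^{25}]$ embeds in $E^{\otimes100}$.

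Lemma 5 gives $\omega\in\Omega^{25}$ with a small stabilizer. Its orbit under $Q\cap M$ is then a proper subset of its orbit under $Q$. The indicator of the smaller orbit is the required vector.

**A vector for $P$.** Let $W$ be the fixed space of $Q\cap M$ in $E^{\otimes100}$. It is $P$-invariant, and $Q$ acts on it as a copy of $S$. This action commutes with that of $M$, since $[Q,M]\subseteq Q\cap M$. For $g\in Q\setminus M$, the operator $g|_W\in\operatorname{End}(W)\subseteq E^{\otimes200}$ is therefore fixed by $M$. It is not fixed by $Q$, because $S$ has trivial center. ∎

### B.3 Proof of Lemma 3

We use two published results.

- Every compact Lie group has a finite subgroup that meets all its connected components (Borel & Serre, 1964).
- For odd $p$, a finite $p$-group with a faithful complex representation of degree $f$ can be generated by $f$ elements (Isaacs, 1972).

By the first result, a finite subgroup of $O(m)$ maps onto $S^t$. Let $p$ be an odd prime dividing $|S|$, so that $\mathbb Z_p^t\le S^t$. A Sylow $p$-subgroup $K$ of the preimage of $\mathbb Z_p^t$ maps onto it, and so needs at least $t$ generators.

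Since $|K|$ is odd, no non-trivial irreducible character of $K$ is real. The non-trivial constituents of the real representation of $K$ on $\mathbb C^m$ thus come in conjugate pairs. Keeping one from each pair gives a faithful representation of degree at most $m/2$. The second result gives $t\le m/2$. ∎

## C Constructions – Proofs

In all constructions, each layer passes its input on together with what it computes.

### C.1 Proof of Theorem 3

Let $G=G_0\triangleright\dots\triangleright G_\delta=1$ be the derived series. Choose representatives $\tau_j(x)$ of the cosets $xG_j$, with $\tau_j(1)=1$. Define

$$\varphi_j(x)=\tau_{j-1}(x)^{-1}x\,G_j\in G_{j-1}/G_j.$$

Then $\varphi_j(1)=1$. By induction, $\varphi_1(x),\dots,\varphi_j(x)$ determine $xG_j$. Moreover,

$$\varphi_j(gx)=\big(\tau_{j-1}(gx)^{-1}g\,\tau_{j-1}(x)\big)\,\varphi_j(x),\tag{1}$$

and the multiplier depends only on $g$ and $gxG_{j-1}$.

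Layer $j$ stores $z=(\varphi_j(c_i))_i$, an element of the abelian group $(G_{j-1}/G_j)^U$ with at most $N$ live keys. A uniformly random character equals $1$ on a given non-identity element with probability at most $1/2$. At most $(U|G|)^{2N}$ elements have at most $2N$ live keys. So some $r=\lfloor2N\log_2(U|G|)\rfloor+1$ characters $\chi_1,\dots,\chi_r$ separate all possible values of $z$.

The state is $(\chi_1(z),\dots,\chi_r(z))\in\mathbb C^r$. The earlier layers supply the multiplier in (1), so the update is a diagonal matrix of roots of unity. The decoder recovers $z$, and with it $c_iG_j$. ∎

### C.2 Proof of Proposition 1

The unit quaternions contain the binary icosahedral group $\hat G$, with $\hat G/\{\pm1\}\cong A_5$. A pair $(p,q)\in\hat G^2$ acts orthogonally on the quaternions by $x\mapsto pxq^{-1}$, with kernel $\pm(1,1)$. The image is thus a finite subgroup of $SO(4)$ that maps onto $A_5\times A_5$.

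Give each pair of keys a $4\times4$ block of the state, initialized to the identity. A token multiplies its block by a lift of its effect, and the decoder applies the quotient map.

For $S_5$, the first layer tracks signs as in Appendix C.1. The second uses the blocks above to track $\tau_1(c_i)^{-1}c_i\in A_5$, with the multiplier in (1). ∎

### C.3 Proof of Theorem 4

We consider general streams $x_t\in G^U$ whose products $c_t=x_t\cdots x_1$ satisfy $|c_t|\le N$. The inputs lie in $\Sigma=\{x:|x|\le2N\}$, and $\log|\Sigma|=O(\log U)$. Constants may depend on $N$ and $G$.

**Centers.** Call $z$ a *center* of $p_1,\dots,p_{N+2}\in G^U$ if the sets $D_a=\{i:(p_a)_i\ne z_i\}$ are non-empty and pairwise disjoint. This relation is unchanged when all the elements are multiplied on the right by the same element.

If every $|p_a|\le N$, then $|z|\le N-1$. Indeed, any set of at most $N+1$ live keys of $z$ is disjoint from some $D_a$, and is then live in $p_a$. This excludes $|z|>N$. If $|z|=N$, then some $p_a$ is live on all live keys of $z$ and also on the disjoint set $D_a$, which is again impossible.

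There is a constant $\mu$ such that any $\sqrt\mu$ distinct elements with at most $N$ live keys include $N+2$ that have a center. To see this, apply the sunflower lemma (Erdős & Rado, 1960) to their sets of live keys. For large $\mu$, it gives $(N+2)|G|^N$ sets with a common kernel and non-empty disjoint petals. Some $N+2$ of the corresponding elements agree on the kernel, and their restriction to the kernel is a center.

**The first layer.** Choose a family $\mathcal F$ of $O(\log U)$ subsets of $\Sigma$ such that, for any input and any at most $\mu$ others, some member contains the first and none of the others. Choose a family $\mathcal K$ of $O(\log U)$ sets of keys with the same property against $2N\mu$ other keys. These are superimposed codes (Kautz & Singleton, 1964), and random subsets provide them.

Say that an input *hits* the sets that contain it. The layer stores:

1. for each $F\in\mathcal F$, the last input that hit $F$, if any, in binary;
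2. for each pair in $\mathcal F$, which was hit more recently, allowing ties;
3. for each $F\in\mathcal F\cup\{\emptyset\}$ and $K\in\mathcal K$, a one-hot element of $G$. It is reset to $1$ when $F$ is hit. Otherwise it is multiplied on the left by $\prod_{i\in K}(x_t)_i$, taken in a fixed order.

Each register is kept, permuted or overwritten, according to the input alone. So the transition matrix has norm at most one, and the dimension is $O(\log^2U)$.

**Decoding.** Each of the $\mu$ most recently seen distinct inputs is held by some $F$ that no later input has hit. Registers 1 and 2 therefore reveal these inputs in order.

Let $x$ be one of them, last seen at time $s$ and held by $F$. The inputs after time $s$ are known, and involve at most $2N\mu$ keys. Each of these keys is isolated from the rest by some $K$. So register 3 reveals $c_tc_s^{-1}$, and hence also $c_tc_{s-1}^{-1}=c_tc_s^{-1}x$.

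The $\mu$ pairs $(c_{s-1},c_s)$ are distinct. The decoder thus knows $p\,c_t^{-1}$ for at least $\sqrt\mu$ distinct elements $p$ with $|p|\le N$. It finds a center $z_tc_t^{-1}$ of $N+2$ of these translates, and outputs its inverse $y_t$. Then

$$c_t=y_tz_t,\qquad |z_t|\le N-1.$$

If fewer than $\mu$ distinct inputs have occurred, register 1 lists them all, and the registers with $F=\emptyset$ reveal $c_t$. In that case the decoder outputs $y_t=c_t$, so that $z_t=1$.

**Recursion.** The second layer is a shift register that holds binary codes of $y_t$ and $y_{t-1}$, with $y_0=1$. Its matrix has norm one, and its dimension is $O(\log U)$. It outputs

$$x_t'=y_t^{-1}x_t\,y_{t-1}=z_tz_{t-1}^{-1}.$$

The products of this stream are the $z_t$, so its height is at most $N-1$. After $N$ rounds the remaining stream is trivial. The last decoder then obtains $c_t=y_t^{(1)}\cdots y_t^{(N)}$, where $y_t^{(j)}$ is the output of round $j$. ∎
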